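# A One-Document Criterion for the Convergence of Monotone Ranking Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper characterizes when the value of a ranking measure on a random corpus stops fluctuating as the corpus grows. Earlier answers concern measures built from a gain and a discount. We assume only that the measure is *monotone*: placing a more relevant document ahead of an adjacent, less relevant one never lowers it. We consider one query with finitely many relevance grades. Every grade that occurs has at least two documents, whose scores are i.i.d., atomless and supported on an interval.

We show that fluctuations are governed by the *influence* of one document, that is, the change caused by moving a single document within the stretch of the list occupied by its grade.

(i) For binary labels and measures with values in $[0,1]$, at every model where the mean has no jump, the measure concentrates if and only if its expected influence vanishes. Averaged over a family of steadily improving models, each of fluctuation and influence is at most a constant times the square root of the other, and both exponents are optimal. The averaged equivalence extends to graded labels with a weaker exponent.

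(ii) Along such a family, a measure selects the better model with probability tending to one exactly when its verdicts survive moving one document, and exactly when a rescaling of it converges to a model-dependent limit.

(iii) On average over such a family, every monotone measure with values in $[0,1]$ is within $O(K^{-1/2})$ of a function of the places of the $K$ highest and $K$ lowest documents of each grade. This rate is optimal.

None of the bounds depends on the number of documents or on the fraction that is relevant.

## 1. Introduction

A search engine is evaluated on one collection of documents and deployed on another. If a collection is regarded as a sample (Cormack and Lynam, 2006; Robertson, 2007; Zobel and Rashidi, 2020), the value of a ranking measure on a query is a random variable. One would like to know for which measures this randomness disappears on large collections.

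He et al. (n.d.) studied this question for normalized sums of discounted gains. They found no convergence when the discount decays sharply, a model-independent limit when it decays slowly, and a model-dependent limit in between. Wang et al. (2013) showed that standard NDCG still distinguishes models with different Hölder continuous relevance curves, although its limit is always 1. Clémençon and Vayatis (2008) treated linear rank statistics with a fixed score function.

All of these analyses use the linear form of the measure. Average precision and reciprocal rank, which He et al. leave for future work, do not have that form. Neither do cascade measures (Chapelle et al., 2009) or measures fitted to user behavior. A condition on the discount therefore cannot be the general explanation of convergence.

In this paper we give a criterion that needs no formula for the measure. We keep only the swap axiom of the evaluation literature (Ferrante et al., 2015; Moffat and Mackenzie, 2023). Given a ranked list, move one document within the stretch occupied by its own grade, and record how far the measure can change. For binary labels this takes four evaluations of the measure. Under the sampling assumptions of Section 3, we obtain the following conclusions.

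(1) **Convergence.** For binary labels, a bounded monotone measure concentrates exactly when this change vanishes in expectation, at every model where its mean has no jump (Theorem 5). For graded labels the equivalence holds over intervals of an improving family of models (Theorem 10).

(2) **Model selection.** Within an improving family, three properties coincide: correct selection, resistance to moving one document, and a model-dependent limit after rescaling (Theorem 12). No assumption on normalization or on the mean is needed.

(3) **Structure.** On average over an improving family, nearly all the noise of a bounded monotone measure comes from a bounded number of extreme documents of each grade (Theorem 14). Top-$k$ measures are thus the prototype of non-convergence.

For weighted averages, a vanishing largest weight is the classical condition for the weak law (Jamison et al., 1965). For nonlinear statistics, a bound on the effect of one observation yields concentration through the inequality of Efron and Stein (1981) only when the effect is $o(n^{-1/2})$. We show that for ranking measures any rate of decay suffices, and that decay is necessary.

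Our tools come from the theory of sharp thresholds. Lemma 7 is an inequality of the type of Margulis (1974) and Talagrand (1993), and its proof uses an analogue of the Margulis–Russo formula (Russo, 1982). Lemma 11 adapts the sprinkling idea of Aizenman et al. (1983). Theorem 14 is in the spirit of Friedgut (1998), and the connection between robustness and consistency goes back to Hampel (1971). These results do not apply directly, because a measure need not be monotone in the score of a document of intermediate grade. Our starting point is that the swap axiom makes the thresholds of the measure Lipschitz in the maximum norm, once scores are expressed in log-odds.

Section 2 defines monotone measures and their influence, and Section 3 defines convergence. Section 4 presents the main results, Section 5 gives examples, and Section 6 concludes. Longer proofs are in the Appendix.

## 2. Ranking Measures

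Let the relevance grades be $0,\dots,L-1$. A ranking of $n$ documents gives a *list* $w\in\{0,\dots,L-1\}^n$, which records their grades from top to bottom. A ranking measure is a real function $M=M_n$ of the list.

**Definition 1** *A measure is monotone if exchanging two adjacent entries, so that the higher grade comes first, never decreases its value.*

Monotone measures include NDCG with any nonincreasing discount, Precision@$k$, WTA, NERU, average precision, reciprocal rank, expected reciprocal rank and AUC. A nondecreasing function of monotone measures is again monotone. The dependence on the number of documents in each grade is unrestricted.

**Definition 2** *The span of a grade is the interval of positions from its first to its last occurrence in $w$. A move removes one document and reinserts it at a position in the span of its grade. Let $N(w)$ be the set of lists obtained from $w$ by at most one move. The influence of one document is*

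$$\Delta(w)=\max_{v\in N(w)}M(v)-\min_{v\in N(w)}M(v).$$

For binary labels, the maximum and minimum are attained among four moves. In each grade, bring the last document next to the first, or the first next to the last.

## 3. Convergence of Ranking Measures

We fix the labels $y_1,\dots,y_n$ and make two standing assumptions.

- Every grade that occurs does so at least twice.
- Scores are independent. The score distribution of a document depends only on its grade, has no atoms, and has an interval as its support.

The label counts and the score distributions may change with $n$. In particular, relevant documents may be arbitrarily rare.

Let $\Lambda(z)=1/(1+e^{-z})$ be the logistic distribution function, and let $\lambda=\Lambda(1-\Lambda)$ be its density. We also write $\lambda$ for the corresponding probability measure. Let $s_l(z)$ be the $\Lambda(z)$-quantile of the score of a document of grade $l$. This function is continuous and strictly increasing. Document $i$ then has score $s_{y_i}(Z_i)$, where $Z=(Z_1,\dots,Z_n)$ has i.i.d. logistic coordinates. We identify a *model* with the functions $s_l$, and a *corpus* with $Z$.

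Any measure can be made to fluctuate at one particular model by thresholding it at its median. To exclude such coincidences, we place the model in a family.

**Definition 3** *Models $f_\theta$, $\theta\in\mathbb R$, with jointly measurable quantile functions $s_l(z,\theta)$, form an improving family if, for all $l>l'$ and $\delta\ge0$,*

$$s_l(z,\theta)>s_{l'}(z',\theta)\ \Longrightarrow\ s_l(z-\delta,\theta+\delta)>s_{l'}(z'+\delta,\theta+\delta).\tag{1}$$

Thus each pairwise ROC curve, drawn in log-odds coordinates, improves at no less than unit speed. There are two general constructions.

(1) *Binary labels.* Every model lies in the improving family $s_1(z,\theta)=s_1(z+\theta)$, $s_0(z,\theta)=s_0(z-\theta)$. This is the proportional-odds tilt (Marshall and Olkin, 1997).

(2) *Graded labels.* Suppose the score distributions $P_l$ have positive densities $p_l$ on a common open interval of full mass. Choose $h$ with $h'=\min_l p_l/(P_l(1-P_l))$. Applying $h$ to the scores does not change the ranking, and each $h\circ s_l$ is 1-Lipschitz. Hence $s_l(z,\theta)=h(s_l(z))+2\theta l$ satisfies (1).

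Let $w_\theta(z)$ be the list produced by $f_\theta$ on $z\in\mathbb R^n$, with ties broken against the higher grade. Put $F_\theta(z)=M(w_\theta(z))$ and $w_\theta=w_\theta(Z)$. With $Z'$ an independent copy of $Z$, define

$$\mu(\theta)=\mathbf E F_\theta(Z),\qquad V(\theta)=\mathbf E|F_\theta(Z)-F_\theta(Z')|,\qquad \Delta(\theta)=\mathbf E\,\Delta(w_\theta).$$

For an interval $J$, write $V_J=\int_JV$ and $\Delta_J=\int_J\Delta$. We add a subscript $n$ when $n$ varies.

We say that $M$ *concentrates* at $\theta$ if $V_n(\theta)\to0$. We say that its mean has *no jump* at $\theta$ if

$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ [\mu_n(\theta+\delta)-\mu_n(\theta-\delta)]=0.$$

Lemma 4 below shows that $\mu_n$ is nondecreasing. So if $\mu_n$ converges pointwise, there is no jump at all but countably many $\theta$.

He et al. draw the labels i.i.d. as well, and say that $M$ *converges* if it tends in probability to a constant. Conditioning on the labels reduces their setting to ours, because a grade occurs exactly once with vanishing probability. The inequalities below survive averaging over the labels, by Jensen's inequality. For bounded $M$, convergence is equivalent to concentration together with convergence in probability of $\mathbf E[M\mid\text{labels}]$ to a constant.

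## 4. Main Results

Throughout, $M$ is monotone, $(f_\theta)$ is an improving family, and $C$ denotes an absolute constant. Except in Section 4.2.2, $M$ takes values in $[0,1]$. All proofs rest on the following comparison.

**Lemma 4** *Suppose that $\|z-\tilde z\|_\infty\le\delta$ after permuting coordinates within grades. Then $F_\theta(\tilde z)\le F_{\theta+\delta}(z)$.*

**Proof** Call a pair of documents with different grades *correct* in a ranking if the higher grade comes first. Suppose every pair that is correct in $\pi$ is correct in $\pi'$. We can transform $\pi$ into $\pi'$ by adjacent exchanges, each reversing a pair on which $\pi$ and $\pi'$ disagree. Such a pair either has equal grades or is incorrect in $\pi$. No exchange lowers the measure, so $M(\pi)\le M(\pi')$.

By (1), every pair that is correct under $(\tilde z,\theta)$ is correct under $(z,\theta+\delta)$. ■

In particular, $F_\theta(z)$ is nondecreasing in $\theta$. When $M$ takes values in $[0,1]$, it follows that

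$$\int_{\mathbb R}\big(F_{\theta+\delta}(z)-F_{\theta-\delta}(z)\big)\,d\theta\le2\delta.\tag{2}$$

### 4.1 Results for Binary Relevance Judgment

**Theorem 5** *Let $L=2$, and let $M$ be a monotone measure with values in $[0,1]$.*

*(1) If the mean has no jump at $\theta$, then $M$ concentrates at $\theta$ if and only if $\Delta_n(\theta)\to0$.*

*(2) For every $n$ and every interval $J$ of length at most 1,*

$$\Delta_J\le6\sqrt{V_J}\qquad\text{and}\qquad V_J\le17\sqrt{\Delta_J}.$$

*Neither exponent $1/2$ can be increased.*

The proof uses three lemmas, which are proved in the Appendix. The first two hold for every $L$.

**Lemma 6** *For all $\theta$, all $\delta>0$ and all integers $K\ge1$,*

$$V(\theta)\le4KL\,\Delta(\theta)+\mu(\theta+\delta)-\mu(\theta-\delta)+\frac{64L}{K\delta^2}.$$

**Lemma 7** *For every bounded interval $J$, we have $V_J\le3\sqrt{\Delta_J}+7L\Delta_J$.*

**Lemma 8** *If $L=2$, then $\Delta(\theta)\le6\sqrt{V(\theta)}$ for every $\theta$.*

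**Proof of Theorem 5** In (1), necessity is Lemma 8. For sufficiency, use Lemma 6 and let $n\to\infty$, then $K\to\infty$, then $\delta\to0$.

In (2), the first inequality follows from Lemma 8 and the Cauchy–Schwarz inequality. The second follows from Lemma 7 and $\Delta_J\le1$. Optimality is shown in Section 5.2. ■

**Corollary 9** *Let $M$ be as in Theorem 5, and let documents and binary labels be i.i.d. from a fixed distribution. Suppose that, for every $\theta$ in an open interval, $\mathbf E[M_n(w_\theta)\mid\text{labels}]$ converges in probability to a constant $\mu(\theta)$. At every continuity point of $\mu$, the measure converges if and only if $\Delta_n(\theta)\to0$.*

**Remark:** Some hypothesis on the mean is unavoidable, since one could rescale $M_n$ differently for odd and even $n$. Theorem 12 removes the hypothesis by allowing the rescaling to be undone.

### 4.2 Results for Multi-level Relevance Judgment

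#### 4.2.1 Analysis of Convergence

**Theorem 10** *Let $M$ be a monotone measure with values in $[0,1]$, on $L$ grades.*

*(1) For every $n$ and every interval $J$ of length at most 1,*

$$\Delta_J\le CL\,V_J^{1/14}\qquad\text{and}\qquad V_J\le10L\sqrt{\Delta_J}.$$

*(2) Suppose $\mu_n\to\mu$ pointwise on an open interval $J$. Then $M$ concentrates at all continuity points of $\mu$ in $J$ if and only if $\Delta_n(\theta)\to0$ at all of them.*

With intermediate grades, the best move need not be an extreme one, so Lemma 8 has to be replaced. Let $\mu^+(\theta)$ and $\mu^-(\theta)$ be the expected maximum and minimum of $M$ over $N(w_\theta)$. Thus $\Delta=\mu^+-\mu^-$.

**Lemma 11** *For all $\theta$ and $0<\delta\le1$,*

$$\mu^+(\theta)\le\mu(\theta+3\delta)+CL\big(\delta+\delta^{-6}\sqrt{V(\theta+3\delta)}\big),$$

$$\mu^-(\theta)\ge\mu(\theta-3\delta)-CL\big(\delta+\delta^{-6}\sqrt{V(\theta-3\delta)}\big).$$

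**Proof of Theorem 10** (1) The second inequality follows from Lemma 7. For the first, use $\Delta(\theta)\le1$ within distance $3\delta$ of the ends of $J$, and use Lemma 11 elsewhere. By (2) and the Cauchy–Schwarz inequality,

$$\Delta_J\le CL\big(\delta+\delta^{-6}\sqrt{V_J}\big).$$

Take $\delta=V_J^{1/14}$, or let $\delta\to0$ if $V_J=0$.

(2) Sufficiency follows from Lemma 6 as before. For necessity, let $\theta$ be a continuity point. Choose $\delta$ so that $\theta\pm3\delta$ are continuity points in $J$. Lemma 11 gives

$$\limsup_n\Delta_n(\theta)\le\mu(\theta+3\delta)-\mu(\theta-3\delta)+CL\delta.$$

Such $\delta$ can be taken arbitrarily small. ■

#### 4.2.2 Analysis of Model Selection

Model selection depends only on the order of the values of a measure. In this subsection $M_n$ may therefore have any real values, and its mean need not converge.

**Theorem 12** *Let $M_n$ be monotone, and let $J$ be a bounded open interval. The following are equivalent.*

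*(a) Correct selection. For all $\theta<\theta'$ in $J$, on independent corpora,*

$$P\{M_n(w_\theta(Z))<M_n(w_{\theta'}(Z'))\}\to1.$$

*(b) Model-dependent limit. There are strictly increasing functions $\varphi_n$ such that $\varphi_n(M_n(w_\theta))\to\theta$ in probability for every $\theta\in J$.*

*(c) Resistance to one move. For all $\theta<\theta'$ in $J$, on a single corpus,*

$$P\Big\{\max_{v\in N(w_\theta)}M_n(v)<\min_{v\in N(w_{\theta'})}M_n(v)\Big\}\to1.$$

**Proof** Let $m_n(t)$ be the lowest median of $M_n(w_t)$. It is nondecreasing in $t$. Any threshold indicator $H$ of $M_n$ is a monotone measure with values in $\{0,1\}$. We mark its associated quantities with a superscript $H$. Note that $V^H=2\mu^H(1-\mu^H)$.

*(a) implies (b).* For $t<\theta$ in $J$, independence gives

$$\tfrac12P\{M_n(w_\theta)\le m_n(t)\}\le P\{M_n(w_\theta(Z'))\le M_n(w_t(Z))\}\to0.$$

The case $t>\theta$ is symmetric. Hence, whenever $\eta>0$ and $\theta\pm\eta\in J$,

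$$P\{m_n(\theta-\eta)<M_n(w_\theta)<m_n(\theta+\eta)\}\to1.\tag{3}$$

Now (b) holds with

$$\varphi_n(v)=\inf J+|\{t\in J:m_n(t)<v\}|+\frac{\arctan v}{n},$$

where $|\cdot|$ is Lebesgue measure.

*(b) implies (c).* Put $t=(\theta+\theta')/2$ and $H=\mathbf 1\{\varphi_n(M_n)>t\}$. If $\theta+3\delta<t$, then $\mu^H(\theta+3\delta)$ and $V^H(\theta+3\delta)$ tend to zero. By Lemma 11, the expected maximum of $H$ over $N(w_\theta)$ has upper limit at most $CL\delta$. Since $\delta$ is arbitrary, it tends to zero. In the same way, the expected minimum of $H$ over $N(w_{\theta'})$ tends to one.

*(c) implies (a).* Let $H$ be $\mathbf 1\{M_n>c_n\}$ or $\mathbf 1\{M_n\ge c_n\}$, for any sequence $c_n$. If $\theta\pm\delta\in J$, then (c) gives

$$\Delta^H(\theta)\le\mu^H(\theta+\delta)-\mu^H(\theta-\delta)+o(1).$$

By (2) and Fatou's lemma, $\limsup_n\Delta^H_J\le4\delta$ for every $\delta>0$. Lemma 7 then yields

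$$\int_J\mu^H(1-\mu^H)\to0.\tag{4}$$

Fix $\theta<t<t'<\theta'$ in $J$, and take $c_n=m_n(t)$.

For $H=\mathbf 1\{M_n>c_n\}$ we have $\mu^H(t)\le1/2$. The integral in (4) is therefore at least $(t-\theta)\mu^H(\theta)/2$, and so $\mu^H(\theta)\to0$. For $H=\mathbf 1\{M_n\ge c_n\}$ we have $\mu^H(t)\ge1/2$, and the same argument gives $\mu^H(t')\to1$.

By (c), $M_n(w_{\theta'})>M_n(w_{t'})$ with probability tending to one. Thus $M_n(w_\theta(Z))\le c_n<M_n(w_{\theta'}(Z'))$ with probability tending to one. ■

The theorem also settles most comparisons between unrelated models, whose ROC curves may cross.

**Corollary 13** *Suppose the conditions of Theorem 12 hold for families $(f_\theta)_{\theta\in J}$ and $(g_t)_{t\in J'}$ on the same labels. Let $\epsilon>0$. For all large $n$, outside a set of pairs $(\theta,t)$ of area at most $\epsilon$, one of $f_\theta$ and $g_t$ beats the other with probability at least $1-\epsilon$. This holds for every joint distribution of their scores.*

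**Proof** Fix $\eta>0$, and discard parameters within $\eta$ of the ends of $J$ or $J'$. By dominated convergence, each of the two events (3) has probability at least $1-\epsilon/2$, outside a parameter set of vanishing measure.

If the two intervals in (3) are disjoint, these events determine the verdict. If they intersect, the nondecreasing function $u\mapsto m^f_n(\theta+u)-m^g_n(t-u)$ is negative at $-\eta$ and positive at $\eta$. On each line $\theta+t=\text{const}$, this confines $\theta$ to an interval of length $2\eta$. The exceptional area is therefore at most $4\eta(|J|+|J'|)+o(1)$. Choose $\eta$ small. ■

**Remark:** Theorem 12 shows that a model-independent limit is not in itself a defect. Any monotone measure that selects correctly within a family acquires a model-dependent limit after a rescaling that changes no verdict.

#### 4.2.3 Analysis of Non-convergent Measures

Call the $K$ highest and $K$ lowest documents of each grade the *end documents*. If a grade has at most $2K$ documents, all of them are end documents. The *end pattern* $e_K(w)$ records, for each end document, how many documents of each grade precede it. Define

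$$\mathcal E_K(\theta)=\min_\Psi\ \mathbf E\,|M(w_\theta)-\Psi(e_K(w_\theta))|.$$

The function $\Psi$ may depend on the measure, the model and the label counts.

**Theorem 14** *For every monotone measure with values in $[0,1]$, every improving family, and all $n,K\ge1$,*

$$\int_{\mathbb R}\mathcal E_K(\theta)\,d\theta\le16\sqrt{L/K}.$$

*The order $K^{-1/2}$ is optimal, already for $L=2$.*

We need one estimate for order statistics. Sort $z$ within each grade, and let $A(z)$ be the vector of coordinates that do not belong to end documents. Put $r(z)=\|A(z)-\mathbf EA(Z)\|_\infty$, with $r=0$ if $A$ is empty.

**Lemma 15** $\mathbf E\,r(Z)^2\le16L/K$.

**Proof of Theorem 14** Name each document by its grade and its rank within that grade. Suppose $z$ and $z^*$ have the same end pattern at $\theta$, and $\|A(z)-A(z^*)\|_\infty\le\eta$. We claim that

$$F_{\theta-\eta}(z)\le F_\theta(z^*)\le F_{\theta+\eta}(z).\tag{5}$$

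Consider a pair that is correct under $(z^*,\theta)$. If it contains an end document, it is correct under $(z,\theta)$, because the patterns agree. It is then correct under $(z,\theta+\eta)$ as well. If it contains no end document, it is correct under $(z,\theta+\eta)$ by (1). The first part of the proof of Lemma 4 now gives the right inequality in (5). The left one is proved in the same way.

Fix $\epsilon>0$. For each $\theta$ and each attainable pattern $e$, choose $z^*$ with this pattern whose value $r(z^*)$ is within $\epsilon$ of the infimum. Set $\Psi(e)=F_\theta(z^*)$. For every $z$ with pattern $e$, (5) holds with $\eta(z)=2r(z)+\epsilon$. Therefore

$$\mathcal E_K(\theta)\le\mathbf E\big[F_{\theta+\eta(Z)}(Z)-F_{\theta-\eta(Z)}(Z)\big].$$

Since $\eta(Z)$ does not depend on $\theta$, (2) gives $\int\mathcal E_K\le4\,\mathbf Er(Z)+2\epsilon$. Apply Lemma 15 and let $\epsilon\to0$. Optimality is shown in Section 5.2. ■

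### 4.3 Summary

Up to the exceptional models and the averaging specified above, a monotone measure behaves in one of two ways. If no single document matters, the measure concentrates. Otherwise it fluctuates, and a bounded number of documents at the ends of each grade accounts for nearly all of the fluctuation. The decay of the discount is one way of deciding between these cases for one class of measures.

## 5. Examples

In this section labels are binary, and $R$ is the number of relevant documents.

### 5.1 Commonly Used Measures

**NDCG.** Let the discount $D$ be nonnegative and nonincreasing, with $D(1)>0$. The changes along a move telescope, so

$$\Delta(w)\le\frac{2D(1)}{\sum_{r\le R}D(r)}.$$

If $\sum_rD(r)=\infty$ and $R\to\infty$, NDCG concentrates wherever its mean has no jump.

If $\sum_rD(r)<\infty$, choose $k$ with $D(k+1)<D(1)$. When the list starts with one relevant document followed by $k$ irrelevant ones, a move changes NDCG by a constant. Concentration fails whenever this event has non-vanishing probability.

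**Reciprocal rank.** On a list that starts with $1,0$, a move lowers the value by at least $1/2$. Concentration fails whenever this event has non-vanishing probability.

**Average precision.** Let $a_j$ irrelevant documents precede the $j$-th relevant one, so that $\mathrm{AP}=R^{-1}\sum_jj/(j+a_j)$. Raising one relevant document gives $a_j'\ge a_{j-1}$, where $a_0=0$. Lowering one irrelevant document gives $a_j'\ge\max(a_j-1,0)$. In either case, summing the differences bounds the increase by $R^{-1}\sum_{j\le R}1/j$. The opposite operations are their inverses. Theorem 5 therefore gives

$$V_J\le C\sqrt{(1+\ln R)/R}\qquad(|J|\le1),$$

however many irrelevant documents there are.

### 5.2 Optimality

We use the tilt of a random ranker, with $s_1(z,\theta)=z+\theta$ and $s_0(z,\theta)=z-\theta$.

**The bound on $V_J$.** Take AUC, with $R=n/2$ and $J=[0,1]$. Then $\Delta_J\le4/n$. The central limit theorem for the Mann–Whitney statistic and Fatou's lemma give $V_J\ge c/\sqrt n$ for some $c>0$ and all large $n$.

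**The bound on $\Delta_J$.** Let $M$ indicate that the first two results are relevant, and let $R=pn\ge2$ with $p$ small. For $\theta\in[0,1]$, the two score densities are within a factor $e^2$ of each other. The list therefore starts with $1,1$ with probability $O(p^2)$, and with $1,0$ with probability at least $cp$. In the latter case one move changes $M$. Hence $V_J=O(p^2)$ and $\Delta_J\ge cp$.

**The rate in Theorem 14.** Take $n=8K+2$ and $R=4K+1$. Let $M$ indicate that relevant documents form a majority of the first half of the list.

At $\theta=0$ the list is uniformly random. With probability $1-o(1)$, the first $3K$ and last $3K$ entries contain all end documents and so determine the end pattern. Given these entries, the number of relevant documents in the first half is a constant plus a hypergeometric variable. With probability at least $1/2$, its conditional standard deviation has order $\sqrt K$ and its conditional mean is within $C\sqrt K$ of the threshold. By the normal approximation, $\mathcal E_K(0)\ge c>0$ for large $K$.

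The laws of the list at $0$ and at $\theta$ are within $C|\theta|\sqrt n$ in total variation, by tensorization of the Hellinger distance. Thus $\mathcal E_K(\theta)\ge c/2$ on an interval of length of order $K^{-1/2}$.

### 5.3 The Assumptions Are Needed

We use the same family, with $R=n/2$ in the first two examples.

- **Monotonicity.** Let $I(w)$ count the incorrect pairs. The measure $(1+\sin(n^{-3/2}I(w)))/2$ has influence at most $n^{-1/2}$. By the central limit theorem, it concentrates at no $\theta$.
- **No jump.** At $\theta=0$, the measure $\mathbf 1\{\mathrm{AUC}>1/2\}$ has vanishing influence and does not concentrate.
- **Two documents per grade.** If $R=1$, AUC has influence $O(1/n)$ and does not concentrate.

## 6. Conclusion and Future Work

We have related the fluctuations of every monotone ranking measure to the effect of moving one document. For binary labels, this gives a necessary and sufficient condition for concentration wherever the mean has no jump, together with optimal exponents. For any finite set of grades, it characterizes correct model selection within improving families and locates the source of non-convergence.

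Several questions remain. We do not expect the exponent $1/14$ for graded labels to be optimal. Theorem 12 concerns error probabilities that tend to zero, which is weaker than the superpolynomial decay that Wang et al. (2013) obtain for NDCG. Finally, our results concern one query and independently scored documents. Queries that share a corpus, and rankers that score documents jointly, require further work.

## References

M. Aizenman, J. T. Chayes, L. Chayes, J. Fröhlich, and L. Russo. On a sharp transition from area law to perimeter law in a system of random surfaces. *Communications in Mathematical Physics*, 92, 1983.

S. Boucheron and M. Thomas. Concentration inequalities for order statistics. *Electronic Communications in Probability*, 17, 2012.

O. Chapelle, D. Metzler, Y. Zhang, and P. Grinspan. Expected reciprocal rank for graded relevance. In *CIKM*, 2009.

S. Clémençon and N. Vayatis. Empirical performance maximization for linear rank statistics. In *NIPS*, 2008.

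G. V. Cormack and T. R. Lynam. Statistical precision of information retrieval evaluation. In *SIGIR*, 2006.

B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9, 1981.

M. Ferrante, N. Ferro, and M. Maistro. Towards a formal framework for utility-oriented measurements of retrieval effectiveness. In *ICTIR*, 2015.

E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18, 1998.

F. R. Hampel. A general qualitative definition of robustness. *Annals of Mathematical Statistics*, 42, 1971.

D. He, L. Wang, W. Chen, and T.-Y. Liu. Convergence analysis of ranking measures for Web search. Manuscript, n.d.

P. Ivanisvili, R. van Handel, and A. Volberg. Rademacher type and Enflo type coincide. *Annals of Mathematics*, 192, 2020.

B. Jamison, S. Orey, and W. Pruitt. Convergence of weighted averages of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4, 1965.

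G. A. Margulis. Probabilistic characteristics of graphs with large connectivity. *Problemy Peredachi Informatsii*, 10, 1974.

A. W. Marshall and I. Olkin. A new method for adding a parameter to a family of distributions with application to the exponential and Weibull families. *Biometrika*, 84, 1997.

A. Moffat and J. Mackenzie. How much freedom does an effectiveness metric really have? arXiv:2309.09477, 2023.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Lecture Notes in Mathematics* 1206, 1986.

A. Rényi. On the theory of order statistics. *Acta Mathematica Academiae Scientiarum Hungaricae*, 4, 1953.

S. Robertson. On document populations and measures of IR effectiveness. In *Studies in Theory of Information Retrieval*, 2007.

L. Russo. An approximate zero-one law. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 61, 1982.

M. Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geometric and Functional Analysis*, 3, 1993.

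Y. Wang, L. Wang, Y. Li, D. He, T.-Y. Liu, and W. Chen. A theoretical analysis of NDCG type ranking measures. In *COLT*, 2013. arXiv:1304.6480.

J. Zobel and L. Rashidi. Corpus bootstrapping for assessment of the properties of effectiveness measures. In *CIKM*, 2020.

## Appendix

We use two facts about moves.

**(M1)** Almost surely, $N(w_\theta(Z))$ consists exactly of the lists obtained by replacing one $Z_i$ with a value between the smallest and largest coordinates of its grade.

Indeed, scores are almost surely distinct. Such a replacement keeps the document inside the span of its grade. Conversely, every position in the span can be reached in this way, because $s_l(\cdot,\theta)$ is continuous.

**(M2)** If $w'$ arises from $w$ by reinserting one document anywhere, then $|M(w)-M(w')|\le\Delta(w)+\Delta(w')$.

Indeed, placing that document next to a fixed second document of its grade gives a list in $N(w)\cap N(w')$.

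We write $Z^{(i)}$ for $Z$ with $Z_i$ replaced by $Z_i'$. When a single grade is under discussion, $R$ denotes its size.

### A.1 Proof of Lemma 15

We use the representation of Rényi (1953), as do Boucheron and Thomas (2012). For a grade with $R>2K$ documents, let $U_1<\dots<U_R$ be the sorted values of $\Lambda(Z_i)$. The sorted logistic coordinates are $\ln U_j-\ln(1-U_j)$.

Jointly in $j$, the variable $\ln U_j$ is distributed as $-\sum_{i=j}^RE_i/i$, with independent standard exponential variables $E_i$. Doob's inequality gives

$$\mathbf E\max_{j>K}(\ln U_j-\mathbf E\ln U_j)^2\le4\sum_{i>K}i^{-2}\le4/K.$$

By symmetry, the same bound holds for $\ln(1-U_j)$ over $j\le R-K$. The largest deviation in this grade thus has second moment at most $16/K$. Sum over the grades. ■

### A.2 Proof of Lemma 6

Consider a grade with $R>2K$ documents. Given $A(Z)$, its $K$ lowest documents have quantiles $U_{K+1}\beta_i$, and its $K$ highest have quantiles $1-(1-U_{R-K})\gamma_i$, for $i\le K$. Here the $\beta_i$ and $\gamma_i$ are i.i.d. uniform on $(0,1)$.

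Collect these variables in a vector $B$, together with all coordinates of the grades that have at most $2K$ documents. Then $B$ has at most $2KL$ independent entries and is independent of $A$. The pair $(A,B)$ determines the corpus up to order within grades. Write $F_\theta(A,B)$ accordingly, and let $(A',B')$ be an independent copy.

Replace the entries of $B$ by those of $B'$ one at a time. Each step changes one document, and each intermediate corpus has the original distribution. By (M2),

$$\mathbf E|F_\theta(A,B)-F_\theta(A,B')|\le4KL\,\Delta(\theta).$$

The derivative of $\Lambda^{-1}(\beta u)$ with respect to $\Lambda^{-1}(u)$ is $(1-u)/(1-\beta u)\in(0,1]$. The same bound holds at the upper end. So the corpora $(A,B')$ and $(A',B')$ are within $\|A-A'\|_\infty$ of each other.

When this distance is at most $\delta$, Lemma 4 gives

$$|F_\theta(A,B')-F_\theta(A',B')|\le F_{\theta+\delta}(A',B')-F_{\theta-\delta}(A',B').$$

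By Lemma 15 and Markov's inequality, the distance exceeds $\delta$ with probability at most $64L/(K\delta^2)$. Taking expectations and adding the bounds proves the lemma. ■

### A.3 Proof of Lemma 7

Put $d_i=F_\theta(Z)-F_\theta(Z^{(i)})$ and $S(\theta)=\sum_i\mathbf E|d_i|$.

*Step 1: $\int_JS\le2$.* For $c\in[0,1]$, define

$$T_c(z)=|\{\theta\in J:F_\theta(z)\le c\}|.$$

The set in this definition is an initial segment of $J$. Hence

$$\int_J|F_\theta(z)-F_\theta(\tilde z)|\,d\theta=\int_0^1|T_c(z)-T_c(\tilde z)|\,dc.\tag{6}$$

By Lemma 4, $T_c$ is 1-Lipschitz in the maximum norm. By Rademacher's theorem, $\sum_i|\partial_iT_c|\le1$ almost everywhere.

For a Lipschitz function $h$ of one variable,

$$\mathbf E|h(Z_1)-h(Z_1')|\le\int|h'|\cdot2\Lambda(1-\Lambda)=2\,\mathbf E|h'(Z_1)|.$$

Applying this in each coordinate gives $\sum_i\mathbf E|T_c(Z)-T_c(Z^{(i)})|\le2$. Now use (6).

*Step 2: an $L^1$ Poincaré inequality.* We use the following inequality, which goes back to Pisier (1986) and Talagrand (1993). Let $g:\{-1,1\}^n\to\mathbb R$, let $\varepsilon$ be uniform, and let $\varepsilon^{i}$ be $\varepsilon$ with its $i$-th sign reversed. Then

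$$\mathbf E|g(\varepsilon)-\mathbf Eg|\le\frac\pi4\,\mathbf E\Big(\sum_i\big(g(\varepsilon)-g(\varepsilon^{i})\big)^2\Big)^{1/2}.$$

With this constant, it follows from Theorem 1.2 of Ivanisvili et al. (2020) by the Cauchy–Schwarz inequality.

Given $Z$ and $Z'$, let $Z^\varepsilon$ take its $i$-th coordinate from $Z$ if $\varepsilon_i=1$, and from $Z'$ otherwise. Apply the inequality to $g(\varepsilon)=F_\theta(Z^\varepsilon)$. We have $\mathbf E|g(\varepsilon)-g(-\varepsilon)|\le2\,\mathbf E|g-\mathbf Eg|$, and $(Z^\varepsilon,Z^{-\varepsilon})$ has the law of $(Z,Z')$. Averaging over $Z$ and $Z'$ gives

$$V(\theta)\le\frac\pi2\,\mathbf E\Big(\sum_id_i^2\Big)^{1/2}.\tag{7}$$

*Step 3: reduction to moves.* Let $O$ be the set of $i$ such that $Z_i'$ falls outside the range of the coordinates of $Z$ in the grade of $i$. For $i\notin O$, (M1) gives $|d_i|\le\Delta(w_\theta(Z))$. Therefore

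$$\Big(\sum_id_i^2\Big)^{1/2}\le\Big(\Delta(w_\theta(Z))\sum_i|d_i|\Big)^{1/2}+\sum_{i\in O}|d_i|.\tag{8}$$

Call $i$ *extreme* in a corpus if its coordinate is the largest or smallest in its grade. Every $i\in O$ is extreme in $Z^{(i)}$. If it is not extreme in $Z$, then passing from $Z^{(i)}$ to $Z$ is a move. If it is extreme in $Z$, we use (M2). In both cases,

$$|d_i|\le\Delta(w_\theta(Z^{(i)}))\,\mathbf 1\{i\text{ extreme in }Z^{(i)}\}+\Delta(w_\theta(Z))\,\mathbf 1\{i\text{ extreme in }Z\}.$$

The corpus $Z^{(i)}$ has the law of $Z$, and a corpus has at most $2L$ extreme documents. Thus $\mathbf E\sum_{i\in O}|d_i|\le4L\Delta(\theta)$.

Combining (7) and (8) gives

$$V(\theta)\le\frac\pi2\sqrt{\Delta(\theta)S(\theta)}+2\pi L\Delta(\theta).$$

Integrate over $J$, and apply the Cauchy–Schwarz inequality and Step 1. ■

### A.4 Proof of Lemma 8

Fix $\theta$ and omit it from the notation. The function $F$ is nondecreasing in each relevant coordinate and nonincreasing in each irrelevant one. By (M1), its extremes over all moves are attained by replacing the minimum of a grade with a copy of the maximum, or the reverse.

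Hence $\Delta(w)$ is at most a sum of four terms. Two are values of $(F-\mu)_+$ after the two most favorable moves. Two are values of $(\mu-F)_+$ after the two least favorable moves.

After reflecting coordinates if necessary, each term has the following form. A function $G$ with values in $[0,1]$ is symmetric and nondecreasing in the quantiles $U_1<\dots<U_R$ of one grade. It satisfies $\mathbf EG\le V/2$, and it is evaluated at $(U_2,\dots,U_R,U_R)$.

Given the corpus, draw $W$ uniformly from $(U_R,1)$. Evaluating $G$ at $X=(U_2,\dots,U_R,W)$ can only increase it. Integrating out $U_1$ shows that $X$ has density

$$R!\,\rho(x),\qquad\rho(x)=\frac{x_1}{1-x_{R-1}},$$

on $0<x_1<\dots<x_R<1$. The original order statistics have density $R!$. Thus $\mathbf EG(X)=\mathbf E[G\rho]$, with the right side computed under the original law.

Under that law, the exponential representation of uniform spacings shows that $\rho$ is distributed as $E_1/(E_2+E_3)$. This uses $R\ge2$. So $P\{\rho>t\}=(1+t)^{-2}$, and

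$$\mathbf E[G\rho]\le\int_0^\infty\min(\mathbf EG,\,t^{-2})\,dt=2\sqrt{\mathbf EG}\le\sqrt{2V}.$$

The four terms sum to at most $4\sqrt{2V}\le6\sqrt V$. ■

### A.5 Proof of Lemma 11

We prove the bound on $\mu^+$. Fix a grade with $R$ documents, and let $i$ range over that grade. Put

$$\tau=\max\{0,\ln(R\delta^2)\},\qquad\Omega=\{z:|z|\ge\tau\}.$$

Then $R\lambda(\Omega)\le2\delta^{-2}$. Write $Z^{i\to b}$ for $Z$ with $Z_i$ replaced by $b$.

*Step 1: a likely event.* Let $\mathcal G$ be the event that both of the following hold.

(i) Every $|Z_i|$ is at most $\ln(R/\delta)$.

(ii) If $\tau>0$, every closed interval of length $\delta$ inside $[-\tau-\delta,\tau+\delta]$ contains some $Z_i$.

Condition (i) fails with probability at most $2\delta$.

For (ii), it suffices that every grid interval $[j\delta/2,(j+1)\delta/2]$ inside this range is occupied. Number these intervals $k=0,1,\dots$ inward from either end. Since $\lambda(z)\ge e^{-|z|}/4$, the expected number of points in the $k$-th interval is at least

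$$\frac{e^{k\delta/2}}{8e\delta}\ge\frac1{8e\delta}+\frac k{16e}.$$

A union bound shows that (ii) fails with probability at most $Ce^{-1/(8e\delta)}$. Hence $P(\mathcal G^c)\le C\delta$.

*Step 2: approximating a move.* Assume $\mathcal G$, and consider a move $Z^{i\to b}$ as in (M1). We choose an index $i'$ with $Z_{i'}\in\Omega$, and an interval $I\subset\Omega$ of length $\delta$.

- If $Z_i\in\Omega$, take $i'=i$. Otherwise choose $i'$ with $Z_{i'}\in[\tau,\tau+\delta]$.
- If $b\in\Omega$, let $I$ extend from $b$ away from the origin. Otherwise take $I=[\tau,\tau+\delta]$.

For every $b'\in I$, the corpora $Z^{i\to b}$ and $Z^{i'\to b'}$ are within $3\delta$ after permuting the grade. To see this, first delete $Z_{i'}$ instead of $Z_i$. This shifts the intervening order statistics by one index, which costs at most $\delta$ by (ii). Next insert $b'$ instead of $b$. If $b\in\Omega$, this costs at most $\delta$. Otherwise it again shifts the intervening points by one index. After one deletion their gaps are at most $2\delta$, so the cost is at most $2\delta$.

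By (i), every point of $I$ has absolute value at most $\ln(R/\delta)+1$. Thus $R\lambda(I)\ge\delta^2/(4e)$.

*Step 3: averaging.* Put $a=\mu(\theta+3\delta)$ and $G=(F_{\theta+3\delta}-a)_+$. Lemma 4 and Step 2 show that, on $\mathcal G$, every move in this grade satisfies

$$(F_\theta(Z^{i\to b})-a)_+\le\frac{4e}{\delta^2}\sum_{j:\,Z_j\in\Omega}R\int_\Omega G(Z^{j\to b'})\,\lambda(db').$$

Here $j$ also ranges over the grade. Let $Q$ be the number of its coordinates in $\Omega$. Exchanging $Z_j$ with the independent value $b'$ shows that the sum has expectation $R\lambda(\Omega)\,\mathbf E[G(Z)Q]$.

The variable $Q$ is binomial with mean at most $2\delta^{-2}$, so $\mathbf EQ^2\le9\delta^{-4}$. Also $\mathbf EG^2\le V(\theta+3\delta)$. By the Cauchy–Schwarz inequality, the expectation of the sum is at most $6\delta^{-4}\sqrt{V(\theta+3\delta)}$.

Adding $P(\mathcal G^c)$ and summing over the grades proves the bound on $\mu^+$. For $\mu^-$, use $G=(\mu(\theta-3\delta)-F_{\theta-3\delta})_+$, and apply Lemma 4 with the two corpora exchanged. ■
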